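\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\M}{\mathcal M}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Small range biases let large tree formations approximate arbitrary dynamics.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Small biases in the range sensors make an infinitesimally rigid formation settle into a rigid motion, and they can align a flexible formation of three agents. We show that no such description holds for large flexible formations. Fix a smooth flow on a closed manifold and an accuracy. Consider the gradient descent law for single integrators in the plane, on any sufficiently large tree and with any desired distances. Then, for an open set of arbitrarily small constant biases, the shape of the formation has an attracting invariant manifold. To the given accuracy and up to a time scale, this manifold carries the product of the given flow with a uniform rotation of a circle. The attraction is local, near a collinear shape. The result also holds on every sufficiently large connected graph whose desired distances can be realized on a line. In particular, arbitrarily small biases can cause robust chaos.
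\end{abstract}

\begin{keyword}
Formation control, Flexible formations, Sensor bias, Invariant manifolds, Chaos.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Distance-based gradient descent is a standard way of keeping agents in formation, since each agent only needs the relative positions of its neighbors in its own frame \citep{Krick}. With perfect sensors it is best behaved on trees, where the desired distances are reached from almost every initial condition \citep{Dim}. In practice, two neighbors never read quite the same distance. For infinitesimally rigid formations the consequences are well understood. Small biases lead to a slightly distorted shape that moves rigidly, generically along a circle \citep{Mou}. \cite{GdM26} has extended this picture to a broad class of controllers, provided that the unbiased shape is exponentially stable.

Flexible formations do not satisfy this assumption. Their shape can change at no cost, so its evolution is decided by the biases, however small they are. \cite{Tri} discovered this effect for three agents and two links: a bias in the sensor of the middle agent stabilizes a collinear shape, which rests or travels depending on the sign of the bias. Related terms were then designed to deploy chains on lines and polygons \citep{Chain}. For general flexible formations, \cite{Flex} showed that biases may remove degrees of freedom or destabilize an equilibrium, and left its stability to be checked case by case. A basic question remains: what are the possible long-term behaviors of a flexible formation with slightly biased sensors?

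This paper shows that for large trees they include approximations of all smooth flows. Given a flow on a closed manifold and an accuracy, there is a number $n_0$ with the following property. On \emph{every} tree with at least $n_0$ agents in the plane, and for \emph{every} choice of desired distances, some arbitrarily small constant biases create an attracting manifold of shapes. Up to a time scale, the motion on it approximates the given flow, accompanied by one uniformly rotating phase (Theorem \ref{th: main}). The biases that do so form an open set. The theorem also covers every large connected graph whose desired distances are those of a collinear configuration. We design neither the graph, nor the distances, nor the control law, and the agents have no internal states.

The starting point is the travelling collinear equilibrium of \cite{Tri}. Its stability is governed by a nonsymmetric Laplacian matrix with real weights of both signs. On a tree this matrix has only as many free parameters as free eigenvalues. We prove nevertheless that, for any distinct positions of $n$ agents on the line, at least $\sqrt n-2$ eigenvalues can be assigned freely near the origin while the others stay stable. We then show that the leading nonlinear term can be kept nonzero on every connected graph. This reduces the formation to a scalar equation with an arbitrary linear part and one cubic term, which we program by assigning a frequency to each variable.

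Several ideas come from other areas. Realizing vector fields on invariant manifolds is an established method for parabolic equations \citep{Pol}. The rescaling of nilpotent equilibria is classical, and such equilibria are known to generate chaos \citep{IR,BIR}; \cite{Nij} used them to obtain chaos in diffusively coupled networks. Programming connections through frequency differences goes back to \cite{HI}, and computing polynomials with fast variables to \cite{Kor}. The proofs below rely only on standard results on invariant manifolds and averaging.

Section \ref{sec: model} presents the model and the notion of approximation. Section \ref{sec: line} studies travelling collinear formations and derives the scalar equation. Section \ref{sec: any} analyzes this equation and proves the main result. Section \ref{sec: ex} gives examples and consequences, and Section \ref{sec: con} concludes.

\section{Biased formations of $n$ agents}
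\label{sec: model}

\subsection{Gradient descent with biased range sensors}

Let $G$ be a connected undirected graph with $n$ vertices, neighbor sets $\mathcal N_i$ and Laplacian $L$. Each edge has a desired distance $d_{ij}=d_{ji}>0$. Agent $i$ has position $p_i\in\C$ and measures its distance to $j$ with a constant bias $\mu_{ij}\in\R$. Gradient descent on $\frac12\sum(|p_j-p_i|-d_{ij})^2$ then becomes
\begin{equation}
\dot p_i=\sum_{j\in\mathcal N_i}\big(|p_j-p_i|-d_{ij}+\mu_{ij}\big)\frac{p_j-p_i}{|p_j-p_i|}.
\label{eq: model}
\end{equation}
The collinear case of \cite{Tri} is the path $1,2,3$ with $\mu_{21}=\mu_{23}$ and $\mu_{12}=\mu_{32}=0$.

Translations and rotations act freely on the configurations without coincident neighbors, and they preserve (\ref{eq: model}). We call the quotient system, of dimension $2n-3$, the \emph{shape system}. The desired distances are \emph{collinear} if $d_{ij}=|x^0_i-x^0_j|$ on all edges for some $x^0\in\R^n$. On a tree, all choices of desired distances are collinear.

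\subsection{Reproducing a flow}

Throughout the paper we fix a smooth vector field $X$ on a closed Riemannian manifold $M$, an integer $r\geq1$ and an accuracy $\varepsilon>0$.

A closed $C^{r+1}$ invariant manifold $\M$ of a flow $\Phi^t$ is \emph{normally attracting} if there are constants $C$ and $\gamma'>(r+1)\gamma>0$ such that, for $t\geq0$, the norm of $D\Phi^{-t}$ on $T\M$ is at most $Ce^{\gamma t}$ and the norm of $D\Phi^t$ on the normal (quotient) bundle is at most $Ce^{-\gamma't}$. Such a manifold attracts a neighborhood exponentially. After a $C^{r+1}$-small perturbation of the vector field, or of the map $\Phi^1$, there is a $C^{r+1}$-close normally attracting manifold, which contains all nearby compact invariant sets \citep{Fen71,HPS}.

\begin{defn}
A vector field $F$ \emph{realizes} a vector field $Y$ on a closed manifold $M'$ if there are $\kappa>0$ and a $C^{r+1}$ diffeomorphism $\iota$ from $M'$ onto a normally attracting manifold of $F$ such that
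\[
\|\kappa\,\iota^*F-Y\|_{C^r}<\varepsilon .
\]
It \emph{reproduces} $X$ if, for some constant $\varpi\geq1$, it realizes
\begin{equation}
\dot q=X(q),\quad\dot\varphi=\varpi,\qquad(q,\varphi)\in M\times S^1.
\label{eq: product}
\end{equation}
\end{defn}

On $M\times S^1$ we use the larger of the norms of the two components. Both properties are open under $C^{r+1}$-small perturbations on compact sets. They are unaffected by smooth changes of coordinates and by positive constant changes of the time scale.

Center and slow manifolds can be taken of any finite smoothness, so we call them smooth. All error terms are estimated on compact sets, together with as many derivatives as needed. Suppose that $\M$ is normally attracting inside a locally invariant manifold whose own normal directions contract faster than the normal directions of $\M$ within it. Then $\M$ is normally attracting in the whole space. We use this observation repeatedly, first in the following lemma.

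\begin{lem}
\label{lem: slow}
Consider a smooth system
\[
\dot z=\delta f(z,u,\delta),\qquad\dot u=g(z,u,\delta).
\]
Suppose that on an open set of values of $z$ there is a smooth solution $u_*(z)$ of $g(z,u,0)=0$ at which $\partial_ug$ is Hurwitz. If $f(z,u_*(z),0)$ realizes $X$ in that set with data $(\kappa,\iota)$, then the full system realizes $X$ for small $\delta>0$. The constant is $\kappa/\delta$, and the embedding tends to $(\iota,u_*\circ\iota)$ in $C^{r+1}$.
\end{lem}
\begin{pf}
By \cite{Fen79}, over a compact neighborhood of $\iota(M)$ there is a locally invariant graph $u=u_*(z)+O(\delta)$, which attracts at a rate independent of $\delta$. On it, the vector field divided by $\delta$ is $f(z,u_*(z),0)+O(\delta)$. Hence $\iota(M)$ persists inside the graph, with rates of order $\delta$. $\blacksquare$
\end{pf}

\section{Biased collinear formations: reduction to a scalar equation}
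\label{sec: line}

\subsection{Linearization at a travelling line}

A \emph{weight matrix} on $G$ is a real matrix $W$ of the form
\[
(Wy)_i=\sum_{j\in\mathcal N_i}w_{ij}(y_j-y_i),
\]
with no condition on the signs or the symmetry of the $w_{ij}$. System (\ref{eq: model}) reads $\dot p=W(p)p$, where
\[
w_{ij}(p)=1-\frac{d_{ij}-\mu_{ij}}{|p_j-p_i|}.
\]
Take $x\in\R^n$ with distinct entries and write $h_{ij}=x_j-x_i$. Any weight matrix $W$ equals $W(x)$ for the biases
\begin{equation}
\mu_{ij}=d_{ij}-|h_{ij}|+|h_{ij}|w_{ij}.
\label{eq: bias}
\end{equation}
If $Wx=v\one$ with $v>0$, then $x+vt\one$ is a solution, and $x$ is an equilibrium of the shape system.

Real perturbations of $x$ do not change the unit vectors in (\ref{eq: model}), so on them the Jacobian is $-L$. Imaginary perturbations do not change the distances to first order, so on them it is $W$. Translations and rotations account for the directions $\one$, $\ii\one$ and $\ii x$. The linearized shape system is therefore the direct sum of
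\begin{equation}
-L\ \text{ on }\R^n/\langle\one\rangle\quad\text{and}\quad W\ \text{ on }\R^n/\langle\one,x\rangle .
\label{eq: lin}
\end{equation}
The first summand is Hurwitz. The reflection $p\mapsto\bar p$ is a symmetry of the system, and acts as $-I$ on the second summand. The polynomial $\chi_W(s)=\det(sI-W)$ is always divisible by $s^2$, because $Wx=v\one$ and $W\one=0$.

\subsection{Assigning the eigenvalues on a tree}

In this subsection $T$ is a tree whose vertices have arbitrary distinct positions $x_i$. We denote by $\mathcal W(T)$ the affine space of weight matrices on $T$ with $Wx=\one$. Positive constants count as Hurwitz polynomials.

\begin{defn}
The tree $T$ has \emph{order} $K\geq2$ if there is $W\in\mathcal W(T)$ such that
\begin{enumerate}
\item both weights of every edge are nonzero;
\item $\chi_W=s^KH$ with $H$ Hurwitz;
\item the coefficients of $s^2,\dots,s^{K-1}$ in the characteristic polynomial define a submersion on $\mathcal W(T)$ at $W$.
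\end{enumerate}
\end{defn}

Since $s^K$ and $H$ are coprime, the factorization continues smoothly to nearby matrices as $P\tilde H$. Here $\tilde H$ is Hurwitz, and $P$ is monic, of degree $K$ and divisible by $s^2$. By the third condition, every such $P$ near $s^K$ is attained by a matrix that depends smoothly on $P$. Taking $P=s^{K'}(s+\delta)^{K-K'}$ with small $\delta>0$, we see that order $K$ implies every order $K'$ with $2\leq K'\leq K$.

\begin{lem}
\label{lem: star}
A star with $K\geq3$ vertices has order $K$.
\end{lem}
\begin{pf}
Let $0$ be the center. The weights of the leaves are $\lambda_k=w_{k0}=1/h_{k0}$, which are distinct and nonzero. The weights of the center are $w_{0k}=-m_k\lambda_k$, subject only to $\sum_km_k=1$. A Schur complement gives
\begin{align*}
\chi_W&=s\Big(1-\sum_k\frac{m_k\lambda_k}{s+\lambda_k}\Big)\prod_j(s+\lambda_j)\\
&=s^2\sum_km_k\prod_{j\neq k}(s+\lambda_j).
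\end{align*}
By Lagrange interpolation, $W\mapsto\chi_W/s^2$ is an affine bijection onto the monic polynomials of degree $K-2$. When $\chi_W=s^K$, evaluation at $-\lambda_k$ shows that $m_k\neq0$. $\blacksquare$
\end{pf}

\begin{lem}
\label{lem: sub}
Subdividing an edge by a vertex, placed at any new position, preserves order $K$.
\end{lem}
\begin{pf}
Insert a vertex $a$ in the edge $\{i,j\}$. Given $W\in\mathcal W(T)$, replace the two weights of this edge by $w_{ia}=w_{ij}h_{ij}/h_{ia}$ and $w_{ja}=w_{ji}h_{ji}/h_{ja}$. Define the row of $a$ by
\[
(W_\delta y)_a=\frac{\hat y-y_a}{\delta}+\frac{y_j-y_i}{h_{ij}},\quad
\hat y=y_i+\frac{h_{ia}}{h_{ij}}(y_j-y_i).
\]
Then $W_\delta$ is a weight matrix on the new tree and $W_\delta x=\one$. If the old weights are nonzero, so are the new ones for small $\delta>0$.

Multiply row $a$ of $sI-W_\delta$ by $\delta$. At $\delta=0$ this row imposes $y_a=\hat y$, and eliminating $y_a$ gives back $sI-W$. Hence $\delta\chi_{W_\delta}=\chi_W+O(\delta)$, smoothly in $(W,\delta)$. By the implicit function theorem, an $O(\delta)$ change of $W$ restores the $K$-fold zero root and keeps the submersion property. One of the remaining roots is $-1/\delta+O(1)$, and the others are close to those of $H$. $\blacksquare$
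\end{pf}

The next lemma raises the order.

\begin{lem}
\label{lem: join}
If a tree $T_1$ of order $K$ is joined by any edge to a disjoint tree $T_2$ of order $3$, the resulting tree has order $K+1$.
\end{lem}
\begin{pf}
Let the edge join $i\in T_1$ to $j\in T_2$. Take $W_k\in\mathcal W(T_k)$, with characteristic polynomials $\chi_k$, near the matrices given by the definition. Set $w_{ij}=a$ and $w_{ji}=b$. Correct one old weight in each of the rows $i$ and $j$, linearly in $a$ and $b$ respectively, so that $Wx=\one$.

The determinant is affine in each row, and $W$ is block triangular when $ab=0$. Therefore
\[
\chi_W=\chi_1\chi_2+a\,n_1\chi_2+b\,n_2\chi_1+ab\,n_{12}
\]
for some polynomials $n_1$, $n_2$ and $n_{12}$. All the other terms are divisible by $s^2$, so $n_{12}$ is too. By the matrix-tree theorem, $n_1(0)$ is the product of the weights of $T_1$ directed towards $i$. Thus $n_1(0)\neq0$, and likewise $n_2(0)\neq0$.

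Let $P(z)$ be monic, of degree $K$ and divisible by $z^2$, and let $t\in\R$. For small $\delta$ choose $W_1$ and $W_2$ with
\[
\chi_1=\delta^KP(s/\delta)H_1,\qquad\chi_2=(s^3+\delta s^2)H_2,
\]
where $H_1$ and $H_2$ are Hurwitz. Set
\[
a=t\,\delta^K\frac{H_1(0)}{n_1(0)},\qquad b=-\delta^3\frac{H_2(0)}{n_2(0)}.
\]
Then, smoothly in $(P,t,\delta)$,
\begin{gather*}
\frac{\chi_W(\delta z)}{\delta^{K+3}H_1(0)H_2(0)}=\Pi(z)+O(\delta),\\
\Pi=(z^3+z^2-1)P+t(z^3+z^2).
\end{gather*}
Expand $1/(1-z^2-z^3)=\sum_k\rho_kz^k$. We have $\rho_0=1$, $\rho_1=0$, $\rho_2=1$ and $\rho_{k+3}=\rho_{k+1}+\rho_k$, so $\rho_k>0$ for all $k\geq2$. Moreover,
\[
\frac{\Pi}{z^3+z^2-1}=P-t\sum_{k\geq2}\rho_kz^k .
\]
Hence the coefficients of $z^2,\dots,z^K$ in $\Pi$ are an invertible affine function of $(P,t)$. They vanish for $t=1/\rho_K$ and $P=t\sum_{k=2}^K\rho_kz^k$, and there
\[
\Pi=t\,z^{K+1}\big(\rho_{K+1}+\rho_{K+2}z+\rho_Kz^2\big).
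\]
The quadratic factor has positive coefficients, so it is Hurwitz.

For small $\delta>0$, the implicit function theorem gives a matrix with a $(K+1)$-fold zero root and the submersion property. Two more roots, after division by $\delta$, are close to those of the quadratic factor. The remaining ones are close to those of $H_1H_2$. Finally, $ab\neq0$ and the old weights stay nonzero. $\blacksquare$
\end{pf}

\begin{prop}
\label{pr: order}
Every tree with $n\geq3$ vertices at distinct positions has an order $K\geq\max\{3,\sqrt n\}$.
\end{prop}
\begin{pf}
Partition the tree into as many subtrees with at least three vertices as possible, say $k$. No edge of a piece splits it into two parts that both have three or more vertices.

If a piece has at least five vertices, orient each of its edges towards the larger part. All the branches at a sink then have at most two vertices. A piece with three or four vertices is a path or a star. In all cases, a piece with $n'$ vertices is a subdivided star with at least $\max\{2,(n'-1)/2\}$ legs. By Lemmas \ref{lem: star} and \ref{lem: sub}, it has an order of at least $\max\{3,(n'+1)/2\}$.

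Start from the largest piece, for which $n'\geq n/k$, and attach the others one at a time with Lemma \ref{lem: join}. The order obtained is at least $3$, and at least
\[
\frac n{2k}+k-\frac12\geq\sqrt{2n}-\frac12\geq\sqrt n.\quad\blacksquare
\]
\end{pf}

\begin{remark}
In particular, a spanning tree of $G$ has order $2$. Multiply the corresponding matrix by a small $v>0$ and use (\ref{eq: bias}) and (\ref{eq: lin}). We find that any collinear target with distinct positions, in any ordering of the agents, is made exponentially stable as a shape by some arbitrarily small biases.
\end{remark}

\subsection{The cubic term}

Let $W$ be a weight matrix on $G$ such that
\begin{equation}
Wx=v\one,\quad\ker W=\langle\one\rangle,\quad\chi_W=s^{N+2}H,
\label{eq: nil}
\end{equation}
with $v>0$, $N\geq1$ and $H$ Hurwitz. By (\ref{eq: lin}), the linearized shape system has a single Jordan block of size $N$ at zero, and its other eigenvalues are stable. Take a center manifold that is symmetric under the reflection \citep{Van}. In suitable coordinates the dynamics on it are
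\begin{equation}
\dot y_k=y_{k+1}+f_k(y)\ \ (k<N),\qquad\dot y_N=f_N(y),
\label{eq: cm}
\end{equation}
where $f$ is odd and $f=O(|y|^3)$. Let $c_0$ be the coefficient of $y_1^3$ in $f_N$. We need $c_0\neq0$.

Choose $\pi\neq0$ with $\pi^TW=0$, and $\xi$ with $W\xi=x$. The latter exists because the zero eigenvalue of $W$ has a single Jordan block, of size at least three. For $\eta\in\R^n$ and neighbors $i,j$ define
\begin{gather*}
s_{ij}=\frac{\xi_j-\xi_i}{h_{ij}},\qquad t_{ij}=\eta_j-\eta_i+\tfrac12h_{ij}s_{ij}^2,\\
g_i=\xi_i-\tfrac12\sum_{j\in\mathcal N_i}w_{ij}h_{ij}s_{ij}^2 .
\end{gather*}
Let $\bar g$ be the mean of the $g_i$. Since $t_{ij}=-t_{ji}$, the Laplace equation
\begin{equation}
\sum_{j\in\mathcal N_i}t_{ij}=\bar g-g_i,\qquad i=1,\dots,n,
\label{eq: lap}
\end{equation}
determines $\eta$ up to a constant. Since $\pi^T\one=0$, this constant does not affect the number
\begin{equation}
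c=\sum_i\pi_i\Big(\sum_{j\in\mathcal N_i}(1-w_{ij})s_{ij}t_{ij}-\eta_i\Big).
\label{eq: c}
\end{equation}

\begin{lem}
\label{lem: c}
If $c\neq0$, then $c_0\neq0$.
\end{lem}
\begin{pf}
Suppose $c_0=0$. Equate the first $N-1$ right-hand sides of (\ref{eq: cm}) to zero. This gives $y_2,\dots,y_N$ as odd $O(\tau^3)$ functions of $\tau=y_1$, and the last right-hand side is then $O(\tau^5)$. We obtain configurations $p(\tau)$, with $p(-\tau)=\overline{p(\tau)}$, that move rigidly up to this error:
\begin{equation}
W(p)p=\tilde v\one+\ii\omega p+O(\tau^5).
\label{eq: rel}
\end{equation}
Here $\omega(\tau)$ is real and odd, $\tilde v(-\tau)=\overline{\tilde v(\tau)}$, and $\tilde v(0)=v$. Rotating $p(\tau)$ by $-\arg\tilde v$ makes $\tilde v$ real and keeps the symmetry.

The vector $\operatorname{Im}p'(0)$ lies outside $\langle\one,x\rangle$, and $W$ maps it to $\omega'(0)x$. Hence $\omega'(0)\neq0$, and we can use $\omega$ as the parameter. After an imaginary translation proportional to $\omega$,
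\begin{align*}
p&=x+\ii\omega\xi+\omega^2\eta+\ii\omega^3\zeta+O(\omega^4),\\
\tilde v&=v+\omega^2v'+O(\omega^4),
\end{align*}
for some real $\eta$, $\zeta$ and $v'$. Then
\[
|p_j-p_i|=|h_{ij}|(1+\omega^2t_{ij}/h_{ij})+O(\omega^4).
\]
Thus $W(p)=W+\omega^2W'+O(\omega^4)$, where $W'$ has the weights $(1-w_{ij})t_{ij}/h_{ij}$. The terms of orders two and three in (\ref{eq: rel}) are
\[
W\eta+W'x=v'\one-\xi,\qquad W\zeta+W'\xi=\eta.
\]
The first equation says that $\sum_jt_{ij}=v'-g_i$. Summing over $i$ gives $v'=\bar g$, so $\eta$ solves (\ref{eq: lap}). Multiplying the second equation by $\pi^T$ gives $c=0$. $\blacksquare$
\end{pf}

The number $c$ has no evident sign. We make it nonzero by reserving one agent that does not affect the zero eigenvalue.

\begin{lem}
\label{lem: nondeg}
Let $G$ be connected with $n\geq4$, let the desired distances be collinear, and let $\bar\mu>0$. There are $x$ and $W$ satisfying (\ref{eq: nil}) with $N\geq\sqrt{n-1}-2$, such that $c\neq0$ and the biases (\ref{eq: bias}) satisfy $|\mu_{ij}|<\bar\mu$.
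\end{lem}
\begin{pf}
Choose a vertex $l$ such that $G-l$ is connected, and a spanning tree $T$ of $G-l$. If $l$ has a single neighbor $i$, orient the line so that $x^0_l<x^0_i$. Fix distinct positions $x_k$, $k\neq l$, as close to $x^0_k$ as needed. Let $W_T\in\mathcal W(T)$ be given by Proposition \ref{pr: order}, with order $N+2$.

The weights of $W_T$ are nonzero. Induction from the leaves therefore shows that $\ker W_T=\langle\one\rangle$. The relations $\pi_kw_{kj}=\pi_jw_{jk}$ define a left null vector of $W_T$ with no zero entries.

Extend $W_T$ to a weight matrix $W_1$ on $G$ whose new weights are all zero, except in row $l$. If $l$ has a single neighbor $i$, put $\lambda=w_{li}=1/h_{li}$. Otherwise, choose two neighbors $i,j$ and a parameter $\lambda$, and solve
\[
w_{li}+w_{lj}=\lambda,\qquad w_{li}h_{li}+w_{lj}h_{lj}=1.
\]
In both cases $W_1x=\one$ and $\chi_{W_1}=(s+\lambda)\chi_{W_T}$. Hence $W=vW_1$ satisfies (\ref{eq: nil}) whenever $v,\lambda>0$.

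We have $\pi_l=0$, and we keep $\pi$ and $v\xi$ fixed on $T$. Then $c$ is a rational function of $(v,x_l)$ in the first case, and of $(v,x_l,\lambda)$ in the second. It is regular whenever $v\lambda\neq0$ and the positions are distinct. It suffices to show that it is not identically zero. Indeed, we can then avoid its zeros with $v>0$ small, $x_l$ close to $x_l^0$ and, in the second case, $\lambda$ close to $1$. This makes the biases (\ref{eq: bias}) small.

Set $v=1$, and let $w_{li}=1/h_{li}$ be the only nonzero weight in row $l$. Row $l$ of $W\xi=x$ gives
\[
s_{il}=x_l,\quad\xi_l=\xi_i+x_l(x_l-x_i),\quad g_l=\xi_l-\tfrac12x_l^2 .
\]
The other $g_k$ do not depend on $x_l$. We normalize $\eta_i=0$.

\emph{One neighbor.} Let $x_l\to\infty$. Equation (\ref{eq: lap}) at $l$ gives
\[
t_{il}=g_l-\bar g=\tfrac12(1-1/n)x_l^2+O(x_l).
\]
The remaining equations form a Laplace equation on $G-l$ with data $O(x_l^2)$, so there $\eta$ and $t$ are $O(x_l^2)$. Hence
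\[
c=\tfrac12\pi_i(1-1/n)x_l^3+O(x_l^2)\not\equiv0.
\]

\emph{Two or more neighbors.} Let $h=x_l-x_j\to0$. Then $\xi_l-\xi_j$ tends to $\Delta=\xi_i-\xi_j+x_j(x_j-x_i)$. This number and the one obtained by exchanging $i$ and $j$ add up to $(x_j-x_i)^2$. We may therefore assume that $\Delta\neq0$.

The vector $g$ stays bounded. By (\ref{eq: lap}), the edge flow $(t_{ab})$ is then, up to a bounded term, the orthogonal projection of the flow $(\frac12h_{ab}s_{ab}^2)$ onto the cycle space of $G$. The latter flow equals $\Delta^2/(2h)+O(1)$ on $(j,l)$, and it is bounded on the other edges. The edge $\{j,l\}$ lies on a cycle, so its diagonal entry $\gamma$ in the projection is positive. Thus
\[
t_{jl}=\frac{\gamma\Delta^2}{2h}+O(1),\qquad s_{jl}=\frac\Delta h+O(1).
\]
The other slopes $s_{ab}$ are bounded, and all the entries of $\eta$ and $t$ are $O(1/h)$. Hence
\[
c=\frac{\pi_j\gamma\Delta^3}{2h^2}+O(1/h)\not\equiv0.\quad\blacksquare
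\]
\end{pf}

We can now reduce the formation to the scalar equation
\begin{equation}
Q(D)y=\sigma y^3,\qquad D=\frac{\mathrm d}{\mathrm dt},\quad\sigma=\pm1,
\label{eq: scalar}
\end{equation}
where $Q$ is a real monic polynomial of degree $N$. We regard it as a system on $\R^N$.

\begin{prop}
\label{pr: red}
Under the assumptions of Lemma \ref{lem: nondeg}, there are $N\geq\sqrt{n-1}-2$ and a sign $\sigma$ with the following property. If (\ref{eq: scalar}) reproduces $X$ for some $Q$ of degree $N$, then the shape system reproduces $X$ for some biases with $|\mu_{ij}|<\bar\mu$.
\end{prop}
\begin{pf}
Take $x$ and $W$ from Lemma \ref{lem: nondeg}. By Lemma \ref{lem: c} we have $c_0\neq0$, and we let $\sigma$ be its sign. By varying $W_T$ we obtain a smooth family $W_\delta$, with $W_0=W$ and $W_\delta x=v\one$, whose small eigenvalues are the roots of $s^2\delta^NQ(s/\delta)$. The shape $x$ is an equilibrium for all $\delta$, and the biases stay below $\bar\mu$ for small $\delta$.

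Take a symmetric center manifold that depends on $\delta$. A single Jordan block has a cyclic vector, so the linear part can be put in companion form smoothly in $\delta$. The nonlinear part remains odd. Rescale by
\[
y_k=|c_0|^{-1/2}\delta^{N/2+k-1}Y_k,\qquad\tau=\delta t.
\]
The nonlinear term in the $k$th equation becomes $O(\delta^{N-k})$, and in the last one it becomes $\sigma Y_1^3+O(\delta)$. The rescaled system is thus (\ref{eq: scalar}) up to $O(\delta)$, and it reproduces $X$ for small $\delta>0$. The directions normal to the center manifold contract at a rate independent of $\delta$, so the shape system reproduces $X$ as well. $\blacksquare$
\end{pf}

\section{Arbitrary shape dynamics}
\label{sec: any}

It remains to choose $Q$. We first realize $X$ by a network of complex variables. We then obtain this network as the dynamics of some Fourier coefficients of $y$.

\subsection{A network with Hermitian coupling}

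Consider the system on $\C^m$
\begin{equation}
\dot z_j=\alpha_jz_j+\beta_j\Big(\sum_{k\neq j}B_{jk}z_k+c_j\bar z_j^{\,2}\Big),
\label{eq: net}
\end{equation}
where $\alpha_j,\beta_j\in\C$ and $B$ is Hermitian. Let $\Sigma$ denote the sector defined by $z_1\neq0$ and $|\arg z_1|<\pi/3$.

\begin{lem}
\label{lem: net}
There is $m$ such that, for all $c_1,\dots,c_m>0$, some system (\ref{eq: net}) realizes $X$ on a manifold contained in $\Sigma$.
\end{lem}
\begin{pf}
\emph{Step 1: a polynomial field.} Embed $M$ in the sector $\Sigma$ of some $\C^{m_0}$. Extend $X$ to a tubular neighborhood and add a large multiple of the field that points to the nearest point of $M$. This makes $M$ normally attracting.

Cut this field off inside $\Sigma$, and extend it so that it commutes with multiplication by $e^{2\pi\ii/3}$. Approximate it in $C^{r+1}$ on a ball by a polynomial field, and average over the three rotations. We obtain a field $f$ that realizes $X$ in $\Sigma$. Its components are combinations of monomials $z^a\bar z^b$ with $|a|-|b|\equiv1\pmod3$.

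\emph{Step 2: a circuit.} Let $V$ be the smallest complex vector space of functions that contains the $z_j$ and is closed under $g\mapsto\bar g^2$. If $g_1,g_2,g_3\in V$, then $\overline{g_1g_2}\in V$ by polarization. Applying this again gives $g_1g_2\bar g_3\in V$.

Hence $V$ contains $z_j$ and $\overline{z_jz_k}$, and it is closed under multiplication by $z_j\bar z_k$, $z_jz_kz_l$ and $\overline{z_jz_kz_l}$. It therefore contains all the monomials above. Consequently $f=\ell(g)$ for a finite list of functions
\[
g_k=z_k\ \ (k\leq m_0),\qquad g_k=\overline{\ell_k(g)}^{\,2}\ \ (k>m_0).
\]
Here $\ell$ and $\ell_k$ are complex linear, and $\ell_k$ only involves $g_1,\dots,g_{k-1}$.

\emph{Step 3: fast variables.} Introduce a variable $u_k$ for each $k>m_0$, and a parameter $b>0$. Define linear functions of $(z,u)$ recursively, by $\tilde g_k=z_k$ for $k\leq m_0$ and $\tilde g_k=(u_k-\ell_k(\tilde g))/b$ otherwise. Consider
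\[
\dot z=\delta\,\ell(\tilde g),\qquad\dot u_k=-u_k+\ell_k(\tilde g)+b\bar u_k^2 .
\]
The equilibria of the fast equations are given by
\[
\tilde g_k=\overline{\big(\ell_k(\tilde g)+b\tilde g_k\big)}^{\,2}.
\]
For $z$ in a fixed ball, the implicit function theorem gives a solution $\tilde g=g(z)+O(b)$. There the Jacobian with respect to $u$ is block triangular, with diagonal blocks $-I+O(b)$. Fix a small $b$ and apply Lemma \ref{lem: slow}. After renaming the variables, $X$ is realized by a system
\begin{equation}
\dot z_j=(Cz)_j+c_j\bar z_j^{\,2},
\label{eq: C}
\end{equation}
with a complex matrix $C$ and $c_j\geq0$.

\emph{Step 4: Hermitian coupling.} The Hermitian matrices of rank one span all matrices over $\C$, so $C=\sum_kb_ke_ke_k^*$ for some $b_k\in\C$ and vectors $e_k$. The system
\[
\dot z_j=\sum_k(e_k)_ju_k+c_j\bar z_j^{\,2},\qquad\delta\dot u_k=-u_k+b_ke_k^*z
\]
has the form (\ref{eq: net}) in the variables $(z,u)$, and its slow limit is (\ref{eq: C}). It realizes $X$ by Lemma \ref{lem: slow}. By openness we can make all its quadratic coefficients positive.

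Finally, substitute $\rho_jz_j$ for $z_j$, with $\rho_j>0$. This replaces $(\beta_j,B_{jk},c_j)$ by $(\beta_j/\rho_j^2,\rho_j\rho_kB_{jk},\rho_j^3c_j)$, so the $c_j$ can be prescribed. In every step the manifold stays in $\Sigma$. $\blacksquare$
\end{pf}

\subsection{Dynamics of the Fourier coefficients}

Let $S$ be a finite set of positive integers with $3\in S$. For $a\in\C^S$ put
\[
y_a(t)=\sum_{\omega\in S}\big(a_\omega e^{\ii\omega t}+\bar a_\omega e^{-\ii\omega t}\big),
\]
and write $[\,\cdot\,]_k$ for the $k$th Fourier coefficient. Given complex numbers $\alpha_\omega$ and $\beta_\omega$, define
\begin{equation}
F_\omega(a)=\alpha_\omega a_\omega+\beta_\omega[y_a^3]_\omega .
\label{eq: F}
\end{equation}
The system $\dot A=F(A)$ commutes with the time shifts of $y_A$. Writing $A_\omega=a_\omega e^{\ii\omega\varphi}$ with $a_3>0$, it becomes $\dot\varphi=\psi(a)$ together with
\begin{equation}
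\dot a_\omega=F_\omega(a)-\ii\omega\psi(a)a_\omega,\qquad\psi(a)=\frac{\operatorname{Im}F_3(a)}{3a_3}.
\label{eq: gauge}
\end{equation}

\begin{lem}
\label{lem: four}
For suitable $S$, $\alpha$ and $\beta$, system (\ref{eq: gauge}) realizes $X$ with data $(\kappa,\iota)$ such that
\begin{enumerate}
\item $\|\kappa\,\psi\circ\iota-\psi_0\|_{C^r}<\varepsilon$ for some constant $\psi_0$;
\item on $\iota(M)$ we have $a_{\omega_1}\neq0$ and $|\arg a_{\omega_1}|<\pi/3$, for some $\omega_1\in S$ with $\omega_1\equiv1\pmod3$.
\end{enumerate}
\end{lem}
\begin{pf}
\emph{Step 1: the frequencies.} Take $m$ from Lemma \ref{lem: net}. For $1\leq j\leq m$ and $k<j$ define
\begin{gather*}
\theta_j=27^{2j-1},\qquad\theta_j'=27^{2j},\\
\omega_j=1+\theta_j+\theta_j',\qquad\nu_{jk}=\theta_j+\theta_j'-\theta_k.
\end{gather*}
Let $P$ consist of the powers $3,9,\dots,3\theta_m'$ and the numbers $3\omega_j$. Let $R=\{\nu_{jk}\}$ and $S=P\cup R\cup\{\omega_j\}$. The frequency $\omega_j$ will carry $z_j$, and $\nu_{jk}$ will store $B_{jk}$. The elements of $P\cup R$ are multiples of $3$, whereas $\omega_j\equiv1\pmod3$. We claim that:
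\begin{itemize}
\item[(a)] $\omega_j-\omega_k\notin\pm P\pm P$ for $j\neq k$;
\item[(b)] $\omega_j+\omega_k+\omega_l\in P$ only if $j=k=l$;
\item[(c)] for $j>k$, the only number $\omega_j-\omega_k\pm\nu_{j'k'}$ that lies in $\pm P$ is $\omega_j-\omega_k-\nu_{jk}=-\theta_k'$.
\end{itemize}
To check this, write integers in base $27$ with digits in $[-13,13]$. A signed power of $3$ has one nonzero digit, and a sum of two of them has at most two. In particular, $P$ and $R$ are disjoint.

The number $\omega_j-\omega_k$ has four digits $\pm1$. They stay nonzero after adding up to two terms $\pm3\omega_l$, which proves (a). Claim (b) follows by comparing digits. In (c) the units digit is zero, which excludes $\pm3\omega_l$. The digits in the places $\theta'_l$ add up to $\pm1$. For a signed power of $3$, all the digits in the places $\theta_l$ must therefore vanish. This forces the minus sign and $(j',k')=(j,k)$.

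\emph{Step 2: a stable carrier.} We choose coefficients on $P$ so that (\ref{eq: gauge}), with $P$ in place of $S$, has a Hurwitz equilibrium $a^0$ with positive entries and $F(a^0)=0$. For the set $\{3\}$, take $\alpha_3=3$, $\beta_3=-1$ and $a_3=1$.

Add the other elements $\nu$ of $P$ in increasing order. Each is a sum of three earlier ones, so $[y_a^3]_\nu>0$. Keep the old amplitudes and the old $\beta_\omega$, take $a_\nu=b\geq0$, and set
\[
\alpha_\nu=-1,\quad\beta_\nu=\frac b{[y_a^3]_\nu},\quad\alpha_\omega=-\frac{\beta_\omega[y_a^3]_\omega}{a_\omega}\ \ (\omega\neq\nu).
\]
Then $F(a)=0$. At $b=0$ the Jacobian is block triangular, with the old Jacobian and $-I$ on the diagonal. It is therefore Hurwitz for small $b>0$.

Let $y_0=y_{a^0}$. Fix a network (\ref{eq: net}) given by Lemma \ref{lem: net} for $c_j=3[y_0]_{3\omega_j}>0$.

\emph{Step 3: the network.} For a small $\delta>0$, and constants $b_\nu$ and $\alpha_j'$ to be chosen, set
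\begin{gather*}
\alpha_\nu=-1,\qquad\beta_\nu=\delta b_\nu\qquad(\nu\in R),\\
\alpha_{\omega_j}=-3\beta_j[y_0^2]_0+\delta\alpha_j',\qquad\beta_{\omega_j}=\beta_j.
\end{gather*}
Extend $a^0$ by zero. Write $a=a^0+\delta u$ on $P\cup R$ and $a_{\omega_j}=\delta z_j$, so that $y_a=y_0+\delta y_u+\delta y_z$. The function $y_0^2y_z$ has no frequency divisible by $3$. Therefore
\[
\dot u=Ju+u^0+O(\delta),\qquad\psi=\delta\psi_1(u)+O(\delta^2),
\]
where $u^0$ is constant, $\psi_1$ is linear, and $J$ is block triangular and Hurwitz. The rows with $\nu\in R$ read
\[
\dot u_\nu=-u_\nu+b_\nu[y_0^3]_\nu+O(\delta).
\]
Here $[y_0^3]_\nu>0$, because $\nu$ is a signed sum of three elements of $P$. The equilibrium $u_*=-J^{-1}u^0$ does not depend on $z$, and its entries on $R$ can be prescribed through the $b_\nu$.

Counting frequencies modulo $3$ and using (a) and (b), we get
\begin{align*}
[y_a^3]_{\omega_j}={}&3\delta[y_0^2]_0z_j+6\delta^2\sum_k[y_0y_u]_{\omega_j-\omega_k}z_k\\
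&+3\delta^2[y_0]_{3\omega_j}\bar z_j^{\,2}+O(\delta^3).
\end{align*}
The first term is cancelled by our choice of $\alpha_{\omega_j}$. Hence
\begin{align*}
\delta^{-1}\dot z_j={}&\big(\alpha_j'-\ii\omega_j\psi_1(u)+6\beta_j[y_0y_u]_0\big)z_j\\
&+\beta_j\Big(6\sum_{k\neq j}[y_0y_u]_{\omega_j-\omega_k}z_k+c_j\bar z_j^{\,2}\Big)+O(\delta).
\end{align*}
The coupling matrix is Hermitian, since $y_0y_u$ is real. By (a) and (c), its entry for $j>k$ is $6[y_0]_{\theta_k'}u_{\nu_{jk}}$. Choose the $b_\nu$ so that this entry equals $B_{jk}$ at $u_*$. Then choose $\alpha_j'$ so that the first bracket equals $\alpha_j$ at $u_*$.

The slow limit is now (\ref{eq: net}), and Lemma \ref{lem: slow} applies. Along the resulting embedding, $\psi/\delta$ tends to the constant $\psi_1(u_*)$ in $C^r$, which gives the first property. The second holds because the manifold of the network lies in $\Sigma$. $\blacksquare$
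\end{pf}

\subsection{Choice of the polynomial and main result}

The $\alpha_\omega$ will be set by the roots of $Q$ near the imaginary axis, and the $\beta_\omega$ by its stable roots. The next lemma shows that the stable roots give enough freedom.

\begin{lem}
\label{lem: hur}
Let $H$ range over the real Hurwitz polynomials with positive leading coefficient. The vectors $(H(\ii\omega))_{\omega\in S}$ are dense in the multiplicative group $\Gamma=(\C\setminus\{0\})^S$.
\end{lem}
\begin{pf}
Their closure $\Gamma_0$ in $\Gamma$ is closed under products. It has interior points, since small perturbations of a Hurwitz polynomial of degree $2|S|$ interpolate all nearby values.

The moduli $|H(\ii\omega)|$ can be prescribed. Indeed, some polynomial $U$ that is positive on $\R$ takes given positive values at the points $\omega^2$, and spectral factorization gives $U(-s^2)=H(s)H(-s)$. Thus for each $g\in\Gamma_0$ there is $g'\in\Gamma_0$ such that all the entries of $gg'$ have modulus one. The inverse of $gg'$ is a limit of its positive powers, so $g^{-1}\in\Gamma_0$. Hence $\Gamma_0$ is an open subgroup of the connected group $\Gamma$, and $\Gamma_0=\Gamma$. $\blacksquare$
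\end{pf}

\begin{prop}
\label{pr: scalar}
There is $N_0$ such that, for every $N\geq N_0$ and either sign $\sigma$, equation (\ref{eq: scalar}) reproduces $X$ for some real monic $Q$ of degree $N$.
\end{prop}
\begin{pf}
Take $S$, $\alpha$ and $\beta$ from Lemma \ref{lem: four}. Put $\lambda_\omega=\ii\omega+\delta\alpha_\omega$ and
\[
Q_\delta(s)=H(s)\prod_{\omega\in S}(s-\lambda_\omega)(s-\bar\lambda_\omega).
\]
The conclusions of Lemma \ref{lem: four} are open in $\beta$. By Lemma \ref{lem: hur} we may therefore assume that $\beta_\omega=\sigma/Q_0'(\ii\omega)$, with $H$ Hurwitz and of positive leading coefficient. Factors $1+bs$ with small $b>0$ raise the degree of $H$ at will and change $\beta$ only slightly. We study $Q_\delta(D)y=\delta\sigma y^3$, which becomes (\ref{eq: scalar}) after scaling $y$.

Partial fractions of $\sigma/Q_\delta$ give the equivalent system
\begin{align*}
\dot A_\omega&=\lambda_\omega A_\omega+\delta\big(\beta_\omega+O(\delta)\big)y^3,\\
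\dot\zeta&=\Lambda\zeta+O(\delta)y^3,\qquad y=\sum_\omega(A_\omega+\bar A_\omega)+\ell(\zeta),
\end{align*}
where $\Lambda$ is Hurwitz and $\ell$ is linear. By the center manifold theorem, over any fixed ball there is a locally invariant graph $\zeta=O(\delta)$, which attracts at a rate independent of $\delta$. The unperturbed flow on it is $2\pi$-periodic. By first-order averaging, an $O(\delta)$ change of coordinates gives
\[
\dot A_\omega=\ii\omega A_\omega+\delta F_\omega(A)+O(\delta^2),
\]
with $F$ as in (\ref{eq: F}).

Write $A_\omega=a_\omega e^{\ii\omega\varphi}$ with $a_3>0$ and $|\arg a_{\omega_1}|<\pi/3$. The first condition fixes $\varphi$ modulo $2\pi/3$, and the second then fixes it modulo $2\pi$. So $(a,\varphi)$ are coordinates near $\M\times S^1$, where $\M=\iota(M)$. If $\hat F$ denotes the field (\ref{eq: gauge}), then
\begin{equation}
\dot a=\delta\hat F(a)+O(\delta^2),\qquad\dot\varphi=1+\delta\psi(a)+O(\delta^2).
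\label{eq: av}
\end{equation}

Let $\delta\to0$ with $1/\delta\in2\pi\mathbb N$. The time-$1/\delta$ map of (\ref{eq: av}) tends in $C^{r+1}$ to the time-one map of $\dot a=\hat F(a)$, $\dot\varphi=\psi(a)$. For the latter, $\M\times S^1$ is normally attracting with the same rates as $\M$. It therefore persists as a manifold $\M_\delta$. For small $t$, the image of $\M_\delta$ under the time-$t$ flow of (\ref{eq: av}) is a nearby compact invariant set of the same map. Hence it lies in $\M_\delta$, and $\M_\delta$ is invariant under the flow.

Extend $\iota^{-1}$ to a $C^{r+1}$ map $q(a)$ from a neighborhood of $\M$ to $M$. Then $(q(a),\varphi)$ is a diffeomorphism from $\M_\delta$ onto $M\times S^1$. Since $q$ does not depend on $\varphi$, equation (\ref{eq: av}) gives, in these coordinates and in $C^r$,
\[
\frac\kappa\delta\,\dot q\to\kappa\,\iota^*\hat F,\qquad\frac\kappa\delta\,(\dot\varphi-1)\to\kappa\,\psi\circ\iota .
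\]
For small $\delta$ the system thus realizes (\ref{eq: product}), with $\varpi=\kappa/\delta+\psi_0\geq1$. $\blacksquare$
\end{pf}

The main result follows by combining the two reductions.

\begin{thm}
\label{th: main}
Let $X$ be a smooth vector field on a closed manifold, and let $r\geq1$ and $\varepsilon>0$. There is $n_0$ with the following property. Consider system (\ref{eq: model}) with $n\geq n_0$ agents, either
\begin{enumerate}
\item on any tree, with any desired distances, or
\item on any connected graph, with any collinear desired distances.
\end{enumerate}
Then, for every $\bar\mu>0$, the biases with $\max|\mu_{ij}|<\bar\mu$ for which the shape system reproduces $X$ form a nonempty open set.
\end{thm}
\begin{pf}
The first case is contained in the second. Take $N_0$ from Proposition \ref{pr: scalar} and put $n_0=(N_0+2)^2+1$. Proposition \ref{pr: red} provides $N\geq N_0$ and a sign $\sigma$, and Proposition \ref{pr: scalar} provides the polynomial that it requires. Hence the set is nonempty. It is open because normally attracting manifolds persist. $\blacksquare$
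\end{pf}

\begin{remark}
The additional phase cannot be removed from Proposition \ref{pr: scalar}. Equation (\ref{eq: scalar}) has at most three equilibria, while $X$ may have many hyperbolic ones. We do not know whether it can be removed from Theorem \ref{th: main}.
\end{remark}

\begin{remark}
The second case includes rigid graphs, and even complete ones. This is consistent with \cite{Mou}, because a collinear target is not infinitesimally rigid. It shows that their assumption cannot be replaced by any condition on the graph alone that admits large connected graphs.
\end{remark}

\section{Examples and consequences}
\label{sec: ex}

We first note that three agents need not line up if the two biases of the middle agent differ. Consider the path $1,2,3$ with the single nonzero bias $\mu_{21}=b$. Take a collinear equilibrium of the shape system with $x_1>x_2$, and let $\sigma$ be the sign of $x_3-x_2$. The common velocity is $b/3$, and the two distances are $l_1=d_{12}-b/3$ and $l_2=d_{23}-\sigma b/3$. The eigenvalue for bending the line is
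\[
\operatorname{tr}W=-\frac b3\Big(\frac1{l_1}-\frac{2\sigma}{l_2}\Big).
\]
If $d_{23}>2d_{12}$ and $b<0$ is small, it is positive for both values of $\sigma$. Both collinear shapes are then unstable. For large formations, Theorem \ref{th: main} gives much more.

\begin{cor}
For every $k$ there is $n_0$ such that, in both cases of Theorem \ref{th: main}, each of the following occurs for an open set of arbitrarily small biases.
\begin{enumerate}
\item The shape system has an attracting invariant manifold without equilibria, on which every orbit has a positive Lyapunov exponent.
\item The shape system has at least $k$ exponentially stable periodic orbits.
\end{enumerate}
\end{cor}
\begin{pf}
Take $r=1$. The variational equation of (\ref{eq: product}) does not involve $\varpi$. By Gronwall's inequality, a perturbation of size $\varepsilon$ changes the flow over a fixed time by $O(\varepsilon)$ in $C^1$, uniformly in $\varpi$.

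For the first claim, let $X$ be the suspension of a hyperbolic automorphism of the two-torus. This field has no zeros, and a fixed-time map of (\ref{eq: product}) has a strictly invariant field of expanding cones. Both properties persist for small $\varepsilon$.

For the second claim, let $X$ have $k$ hyperbolic sinks on a circle. Each sink gives an attracting invariant circle of (\ref{eq: product}). These circles persist, and $\dot\varphi>0$ on them. $\blacksquare$
\end{pf}

Often an agent uses one sensor for all its neighbors, so that $\mu_{ij}=b_i$. On a tree this restriction does not prevent the phenomenon.

\begin{cor}
Let $G$ be a tree with $n\geq n_0$ vertices, with $n_0$ as in Theorem \ref{th: main}, and let $\bar\mu>0$. For an open and dense set of desired distances, there is a nonempty open set of $b\in(-\bar\mu,\bar\mu)^n$ such that the shape system with $\mu_{ij}=b_i$ reproduces $X$.
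\end{cor}
\begin{pf}
Openness follows from persistence. For density, take any distances and any $\delta>0$, and choose biases $|\mu_{ij}|<\delta$ from Theorem \ref{th: main}. Since $G$ is a tree, we can solve $b_i-b_j=\mu_{ij}-\mu_{ji}$ on all edges with $b_1=0$. Then $|b_i|<2n\delta$. The numbers $d'_{ij}=d_{ij}-\mu_{ij}+b_i$ are symmetric and lie within $(2n+1)\delta$ of $d_{ij}$. The data $(d',b)$ and $(d,\mu)$ define the same system (\ref{eq: model}), and $\delta$ is arbitrary. $\blacksquare$
\end{pf}

\section{Conclusions}
\label{sec: con}

We have shown that, on every sufficiently large tree and for all desired distances, arbitrarily small constant range biases can make the planar gradient law approximate a prescribed flow. The approximation holds on an attracting manifold of shapes, up to a time scale and one additional phase. Hence no bound on the size of the biases can guarantee that such a formation converges to a line, to a rigid motion or to a stable periodic change of shape. A guarantee of this kind needs further assumptions on the biases, or a modified controller.

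The result is an existence theorem. We have not estimated $n_0$, the open sets of biases may be very thin, and the attractors constructed are local and close to a line. Two natural questions remain open: the smallest tree on which small biases cause chaos, and the behavior of a large formation whose biases are drawn at random.

\end{document}
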